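# Last-Layer Width of Unimodal Ordinal Classifiers at Fixed Accuracy: Order K/log K with Absolute-Value Increments, Bounded with ReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal classifiers with unimodal outputs yield contiguous conformal prediction sets. The COPOC output layer of Dey, Merugu and Kaveri enforces unimodality, and it can approximate any unimodal distribution on $K$ classes when its $K$ inputs vary freely. In a network, however, these inputs are affine functions of a hidden layer of some width $d$. We determine how small $d$ can be, allowing arbitrary features and weights. With the absolute-value increments used by COPOC, the width needed to approximate every unimodal distribution within a fixed total variation error $\varepsilon\le 1/40$ is $\Theta(K/\log K)$. With ReLU or softplus increments, width $O(\varepsilon^{-1}\log\varepsilon^{-1})$ suffices for every $K$, and this is optimal up to the logarithm for $K\ge1/\varepsilon$. We also exhibit a unimodal task on which every absolute-value network whose cross-entropy is no worse than uniform guessing returns valid adaptive prediction sets of size $\Omega(K/(d\log K))$ on many inputs where one class suffices.

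## 1 Introduction

Ordered labels often come at fine resolution, as with ages, prices or discretized measurements. The natural summary of uncertainty is then a short range of consecutive classes that contains the truth with high probability. A model may be nearly sure of one class and still need to allow for a gross error. For instance, a price read from a receipt is usually exact but is occasionally far off.

Dey et al. [6] obtain contiguous sets by pairing Adaptive Prediction Sets (APS) [14] with an output layer, or *head*, whose predictions are always unimodal. Their Theorem 1 bounds set size in terms of the error of the fitted cumulative distribution function (CDF). Their Theorem 2 shows that the head loses no expressive power when its $K$ inputs are free. They compare six versions of the head and adopt the one with absolute-value increments, which we call the *default* head.

The $K$ inputs are free only if the preceding layer has at least $K$ units. We ask how far this requirement can be reduced, with no restriction on features or weights. The answer differs sharply among the six versions. Our contributions are as follows.

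1. For the four versions built from power functions, we prove a lower bound on width that is linear in $K$ up to a power of $\log K$. It applies as soon as the CDF error is at most $1/40$ (Theorem 1).
2. We construct last layers that match this bound for every fixed error, including the power of $\log K$ (Theorem 2).
3. For the ReLU and softplus versions, we show that a width independent of $K$ suffices. We determine its dependence on the error up to a logarithmic factor (Theorem 3).
4. On an explicit task, we show that calibrating the APS threshold cannot repair a narrow default head whose cross-entropy is at most $\ln K$ (Theorem 4).

## 2 The Last-Layer Width Problem

**Notation:** The classes are $[K]=\{1,\dots,K\}$, and $\mathcal U$ is the set of unimodal distributions on them. The total variation (TV) distance is $\frac12\|p-\hat p\|_1$. The CDF error is $\max_k|\sum_{j\le k}(p_j-\hat p_j)|$, which is at most the TV distance.

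A head is specified by an increment function $\phi:\mathbb R\to[0,\infty)$ and an exponent $c>0$. Given features $h\in\mathbb R^d$ and a last layer $W\in\mathbb R^{K\times d}$, $b\in\mathbb R^K$, it computes

$$\eta=Wh+b,\qquad r_1=\eta_1,\qquad r_k=r_{k-1}+\phi(\eta_k)\ \ (k\ge2),\qquad \hat p_k\propto\exp(-|r_k|^c).\tag{1}$$

This is Eqn. 5 of [6] with $\psi^E(r)=-|r|^c$. Since $r$ is non-decreasing, $\hat p$ is unimodal.

Let $d^*(K,\varepsilon)$ be the least $d$ for which some fixed $(W,b)$ has the following property: every $p\in\mathcal U$ is within TV distance $\varepsilon$ of the output at some $h\in\mathbb R^d$. Table 1 summarizes our bounds.

**Table 1:** Required width for the six heads compared in [6], for fixed $\varepsilon\le1/40$ and $K\to\infty$.

| $\phi(x)$ | $c$ | $d^*(K,\varepsilon)$ |
|---|---|---|
| $\lvert x\rvert$ (default) | 1 | $\Theta(K/\log K)$ |
| $x^2$ | 1 | $\Theta(K/\log K)$ |
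| $\lvert x\rvert$ | 2 | $\Theta(K/\sqrt{\log K})$ |
| $\lvert x\rvert$ | 1/2 | $\Theta(K/\log^2K)$ |
| ReLU | 1 | $\Theta(1)$ |
| softplus | 1 | $\Theta(1)$ |

## 3 Related Work

**Ordinal Classification and Conformal Prediction.** Unimodal outputs can be enforced through parametric families [3] or through fully expressive heads [5, 6, 15]. Other methods construct contiguous sets from an unconstrained model [12, 13, 17]. We know of no earlier lower bound on the width that such heads require.

**Output Bottlenecks.** Yang et al. [16] observed that width limits the rank of a softmax model's log-probabilities, and Ganea et al. [9] studied pointwise nonlinearities as a remedy. Neighborly polytopes [8] allow narrow layers to represent sparse outputs [11, 18]. Combining that device with Birgé's histograms [4] gives width $O(\varepsilon^{-1}\log K)$ for the ReLU head. We use both ideas, and Theorem 3 removes the remaining dependence on $K$.

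**Tools.** Lemma 1 is a classical rank inequality of Fan and Hoffman [7], which we reprove for completeness. See [1] for related bounds and [10] for the rank of matrices with prescribed absolute values. Storing a word in the digits of one real number is familiar from bit extraction [2].

## 4 Solution Approach

Two questions organize the analysis. What prevents a narrow head from placing a sharp peak at any class it likes? How much of this obstruction can a well-designed last layer avoid? We sketch the arguments here and give complete proofs in the appendix.

### 4.1 Power Heads

If $\phi(x)=|x|$ or $x^2$, an increment is small only when its input is near zero. A peak above a flat background therefore needs a vector $\eta$ that is concentrated near the peak. A subspace of low dimension cannot contain such vectors for many different locations.

**Lemma 1.** *Let $\phi(x)=|x|$ or $x^2$. Let $\eta^1,\dots,\eta^N$ be nonzero vectors in a $D$-dimensional subspace of $\mathbb R^E$, with $E$ finite, and let $e_1,\dots,e_N\in E$ be distinct. Then*

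$$\sum_{j=1}^N\frac{\phi(\eta^j_{e_j})}{\sum_{e\in E}\phi(\eta^j_e)}\le D.$$

**Theorem 1.** *Let $\phi(x)=|x|$ or $x^2$, $c>0$ and $K\ge10$. For $a\in[K]$, let $p^a$ be the equal mixture of the point mass at $a$ and the uniform distribution. If one last layer of width $d$ can fit every $p^a$ with CDF error at most $1/40$, then*

$$d+1\ \ge\ \frac{K-3}{4(\ln 3K)^{1/c}}.$$

*Proof Sketch:* Over the middle half of the classes, the two increments next to the peak make up at least a $(\ln3K)^{-1/c}$ share of the total. Lemma 1 bounds the sum of these shares. □

The bound also applies, up to one unit of width, to an ordinary softmax layer whose fits are unimodal. Indeed, if its logits $z$ have mode $m$, the default head reproduces its output from $\eta_k=z_k-z_{k-1}$ and one extra feature $\eta_1=z_1-z_m$.

The logarithm in Theorem 1 cannot be removed.

**Theorem 2.** *Let $\phi(x)=|x|$ or $x^2$, and fix $c>0$ and $\varepsilon\in(0,1)$. Then $d^*(K,\varepsilon)=O(K/(\log K)^{1/c})$, with a constant depending on $c$ and $\varepsilon$. Hence $d^*(K,\varepsilon)=\Theta(K/(\log K)^{1/c})$ for fixed $\varepsilon\le1/40$.*

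*Proof Sketch:* One feature controls several widely spaced increments. Using it near the mode creates unwanted copies farther out. We choose the spacing so that these copies fall in a region of little mass, across which the distribution can be made to drop by a power of $K$. The copies then supply part of that drop. □

### 4.2 Rectified Heads

ReLU and softplus switch an increment off whenever its input is very negative. This removes the dependence on $K$ altogether.

**Theorem 3.** *Let $\phi$ be ReLU or softplus, and let $c=1$.*

*(a) For all $K$ and $\varepsilon\in(0,1/2]$, we have $d^*(K,\varepsilon)\le C\varepsilon^{-1}\ln\varepsilon^{-1}$, where $C$ is an absolute constant.*

*(b) For $\varepsilon\le1/32000$ and $K\ge1/\varepsilon$, we have $d^*(K,\varepsilon)>\frac1{10}\lfloor 1/(160\varepsilon)\rfloor$.*

*Proof Sketch:* A histogram approximation can have order $\varepsilon^{-1}\log K$ jumps, but a jump far from the mode may be placed anywhere in a long block of classes. We use the classes of that block as a lookup table. The jump sizes are stored as digits of a few features, and each table entry fires on one prefix of those digits. Part (b) counts the cells of a hyperplane arrangement. □

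## 5 Effect on Prediction Sets

The APS set at threshold $\tau\in(0,1]$ is the smallest set of most likely classes with fitted mass at least $\tau$. As in [6], ties are broken so that the set is contiguous. Conformal calibration selects $\tau$. The next result covers every threshold that comes even close to 90% coverage.

Consider the following task. With probability $1/2$ the input is *blank* and the label is uniform on $[K]$. Otherwise the input is a uniformly chosen integer $a\in[K/3,2K/3]$, which we call a *peaked* input. Its label equals $a$ with probability $0.95$ and is otherwise uniform. All conditional distributions are unimodal, and the oracle 90% set at a peaked input is $\{a\}$.

**Theorem 4.** *Consider this task with $K\ge100$.*

*(a) Suppose a network with the default head has width $d$ and population cross-entropy at most $\ln K$. Take any threshold at which its APS sets have marginal coverage at least $0.8$. Then at least a third of the peaked inputs receive sets of size at least $c_0K/((d+1)\ln K)$, where $c_0>0$ is an absolute constant.*

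*(b) The ReLU head with $c=1$ fits the task exactly with width 4. At threshold $0.9$ its sets have coverage at least $0.9$, and every peaked input receives a singleton.*

*Proof Sketch:* The blank input forces $\tau\ge1/2$, so a small set requires a sharp peak. The cross-entropy bound keeps the tails from being too light. Lemma 1 limits the number of inputs that can have both properties. □

## 6 Validity of the Feature Model

Theorems 1 and 4(a) involve at most $K$ inputs and make no assumption on how features are computed. They therefore hold for every backbone and training procedure.

The upper bounds treat the features as freely adjustable, as is customary in work on output bottlenecks [16]. Our features need not depend continuously on $p$, and Theorem 3(a) uses very large weights. These are results about representation and say nothing about ease of training. In particular, they are compatible with the ablation in [6], where $K=10$ and the width is 128.

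## 7 Conclusion and Limitations

We determined the dependence on $K$ of the width needed, at fixed small error, by each of the six heads in [6]. Their expressiveness result survives a reduction in width by only a power of $\log K$ for the four power heads. For the two rectified heads, it survives a reduction to constant width.

**Limitations:** The lower bounds matter only when $K$ is large, and we have not optimized constants. The joint dependence on $K$ and $\varepsilon$ for power heads remains open, as does the logarithmic gap in Theorem 3.

# APPENDIX

## A Theoretical Analysis: Power-Head Lower Bounds

**Proof of Lemma 1.** Rescale so that every denominator equals 1.

*Case 1: $\phi(x)=|x|$.* Change signs so that $\eta^j_{e_j}\ge0$. The matrix $A_{ij}=\eta^i_{e_j}$ has rank at most $D$ and absolute row sums at most 1. It has at most $D$ nonzero eigenvalues, each of modulus at most 1. Its trace is therefore at most $D$.

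*Case 2: $\phi(x)=x^2$.* Let $\Pi$ be the orthogonal projection onto the subspace. Cauchy–Schwarz gives $(\eta^j_{e_j})^2\le\Pi_{e_je_j}$, and $\operatorname{tr}\Pi=D$. □

Put $\ell=\lceil K/4\rceil$, $u=K+1-\ell$ and $E=\{\ell+1,\dots,u\}$. The *share* of an index $e\in E$ is $\phi(\eta_e)/(r_u-r_\ell)$, whose denominator equals $\sum_{e'\in E}\phi(\eta_{e'})$. The vectors $Wh+b$ span at most $d+1$ dimensions, so Lemma 1 bounds sums of shares by $d+1$.

**Lemma 2.** *Let $\ell\le\ell'<m<u'\le u$ and $\Lambda\ge1$. Suppose an output of (1) satisfies $\hat p_m\ge3\max(\hat p_{\ell'},\hat p_{u'})$ and $\min(\hat p_\ell,\hat p_u)\ge\exp(-\Lambda)$. Then the indices $\ell'+1,\dots,u'$ have total share at least $\Lambda^{-1/c}$.*

*Proof.* Let $t=|r_m|^c$. Both $|r_{\ell'}|^c$ and $|r_{u'}|^c$ are at least $t+1$. Since $r$ is non-decreasing, this forces $r_{\ell'}<0<r_{u'}$. Both $|r_\ell|^c$ and $|r_u|^c$ are at most $t+\Lambda$. Hence

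$$\frac{r_{u'}-r_{\ell'}}{r_u-r_\ell}\ge\Big(\frac{t+1}{t+\Lambda}\Big)^{1/c}\ge\Lambda^{-1/c}.\qquad\square$$

**Proof of Theorem 1.** Let $\ell<a<u$, and let $\hat p$ be the fit to $p^a$. Each class probability is accurate to within $1/20$, so $\hat p_a\ge0.45$ and $\hat p_{a\pm1}\le0.1$. Thus $a$ is the mode of $\hat p$.

The fitted mass of $\{1,\dots,\ell\}$ is at least $\ell/(2K)-1/40\ge0.4\ell/K$. Monotonicity gives $\hat p_\ell\ge1/(3K)$, and likewise $\hat p_u\ge1/(3K)$. By Lemma 2, the indices $a$ and $a+1$ have total share at least $(\ln3K)^{-1/c}$.

There are $K-2\ell\ge(K-3)/2$ such values of $a$. Apply Lemma 1 once with the indices $a$ and once with the indices $a+1$. This gives $\frac{K-3}2(\ln3K)^{-1/c}\le2(d+1)$. □

**Proof of Theorem 4.**

*Part (a).* Coverage at the blank input is at least $0.6$, so its set has $j\ge0.6K$ classes. The $j-1$ most likely classes have fitted mass at least $(j-1)/K$ and less than $\tau$. Hence $\tau\ge1/2$.

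Average miscoverage over peaked inputs is at most $0.4$. The fraction of them whose set omits $a$ is thus at most $0.4/0.95<0.43$.

Cross-entropy at the blank input is at least $\ln K$, so its average over peaked inputs is at most $\ln K$. By Markov's inequality, it exceeds $10\ln K$ on at most a tenth of them.

Put $\Lambda=800\ln K$ and $w=\lfloor c_0K/((d+1)\ln K)\rfloor$, where $c_0=2\cdot10^{-6}$. We may assume $w\ge1$, since APS sets are nonempty. Call a peaked input $a$ *sharp* if its cross-entropy is at most $10\ln K$ and its set contains $a$ and has size at most $w$.

The set of a sharp input contains a mode $m$, with $|m-a|<w$ and $\hat p_m\ge1/(2w)$. The interval $[a-7w,a+7w]$ lies inside $(\ell,u)$, and unimodality gives $\hat p_{m\pm6w}\le1/(6w)$.

The cross-entropy bound gives $\sum_k\ln(1/\hat p_k)\le200K\ln K$. Each of $\{1,\dots,\ell\}$ and $\{u,\dots,K\}$ therefore contains a class of fitted probability at least $\exp(-\Lambda)$. By unimodality, $\hat p_\ell,\hat p_u\ge\exp(-\Lambda)$.

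By Lemma 2, the indices $a+o$ with $|o|\le7w$ have total share at least $1/\Lambda$. Apply Lemma 1 separately for each of these at most $15w$ offsets. The number of sharp inputs is then at most $15w(d+1)\Lambda\le0.024K$. This is less than a tenth of the peaked inputs, of which there are at least $K/4$.

Hence a fraction of at least $1-0.43-0.1-0.1>1/3$ of the peaked inputs receive sets of size at least $w+1$.

*Part (b).* Let $J=\ln(19K+1)$. For input $a$, take $\eta_1=-J$ and $\eta_k=J(1-(k-a)(k-a-1))$ for $k\ge2$. The increments equal $J$ at $a$ and $a+1$ and vanish elsewhere, so the fit is exact. For the blank input take $\eta=0$. The four features are $\eta_1$ and the three coefficients of the quadratic. Since the fit is exact and $\hat p_a>0.9$, the claims about the sets follow. □

## B Theoretical Analysis: Constructions

### B.1 Moving Increments

Extend $p\in\mathcal U$ by zero to $\mathbb Z$ and fix a mode $m$. *Edge* $e\in\mathbb Z$ joins classes $e-1$ and $e$. Its *distance* is $D(e)=|e-\frac12-m|$. Every positive unimodal function with mode $m$ has the form

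$$g(k)=g(m)\exp\Big(-\Big(\sum_{e\text{ between }m\text{ and }k}v_e\Big)^c\Big)$$

for some *increments* $v_e\ge0$.

We always reserve one feature for $\eta_1$ and use it to make $r_m=0$. If $\phi(\eta_e)=v_e$ for $2\le e\le K$, the head outputs the normalized restriction of $g$ to $[K]$. The TV distance of this output from $p$ is at most $\|g-p\|_1$.

**Lemma 3.** *Let $g$ be summable and $n\ge2$. Move each increment $v_e$ by at most $D(e)/n$ positions, adding increments that land together. The resulting function satisfies $\|\hat g-g\|_1\le\frac2n\|g\|_1$.*

*Proof.* No increment crosses $m$. For $x>0$, let $F(x)$ and $\hat F(x)$ be the values of $g$ and $\hat g$ at the class nearest $m+x$. Apart from half-integer $x$, they are determined by the increments on that side at distance less than $x$.

Each distance changes by a factor in $[1-1/n,1+1/n]$. So both values lie between $F(x/(1-1/n))$ and $F(x/(1+1/n))$. The difference of these two bounds integrates to $\frac2n\int F$. Adding the same estimate for the left side proves the lemma. □

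An edge has *level* 0 if $D(e)<2n$, and level $i\ge1$ if $n2^i\le D(e)<n2^{i+1}$. *Block* $(i,t)$ consists of the edges with $\lfloor e/2^i\rfloor=t$, and we call it an $i$-block. Lemma 3 allows a level-$i$ increment to move anywhere within its $i$-block.

### B.2 Proof of Theorem 2

Let $n=\lceil12/\varepsilon\rceil$, and let $G$ be the largest power of two with $G^{n+1}\le\sqrt K$. An integer $R$ of order $(\ln K)^{1/c}$ will be fixed in Step 4. Constants may depend on $n$ and $c$. We take $K$ large, so that $\ln G\ge\ln K/(4n+4)$ and $G$ exceeds any required fixed power of $nR$.

*Step 1: The last layer.* For an edge $e$ with 2-adic valuation $i$, put $R_e=\lceil R2^{-i/2}\rceil$, with $R_0=1$. For each $s\in\{G,G^2,\dots,G^n\}$, define the *comb* of $e$ as

$$\{e':\ e'\equiv e\pmod{4s},\quad\lfloor e'/(4sR_e)\rfloor=\lfloor e/(4sR_e)\rfloor\}.$$

It has $R_e$ elements. If $R_e>1$, then $2^i<R^2$ and $2^{i+1}$ divides $4s$, so all elements have valuation $i$. For each $s$, the combs therefore partition $\mathbb Z$. The number of combs that meet $\{2,\dots,K\}$ is at most

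$$\frac K{R^2}+\sum_{i\ge0}\frac{4s}{2^{i+1}}\Big(\frac{K2^{i/2}}{4sR}+1\Big)\le\frac{3K}R+4\sqrt K,$$

where the first term counts singletons.

Take the indicators of these combs on $\{2,\dots,K\}$, for all $n$ values of $s$, as columns of $W$, and set $b=0$. The width is $O(K/R)$. Since $\phi$ maps onto $[0,\infty)$, this layer realizes any increments that are constant on the combs of one value of $s$.

*Step 2: A target with two cliffs.* Given $p$, choose $s$ so that the region $s<|k-m|\le sG$ has mass at most $1/n$. This is possible because the $n$ regions are disjoint. Put $f(k)=p_k+\frac1{n(1+|k-m|)^2}$ and

$$g(k)=\begin{cases}f(k)+\frac1{ns},&|k-m|\le s,\\ f(m\pm sG),&s<\pm(k-m)\le sG,\\ f(k),&|k-m|>sG.\end{cases}$$

Then $g$ is positive and unimodal, and $g(m)\le2$. The two added terms contribute at most $3/n$ each to $\|g-p\|_1$, and the flattened region contributes at most $1/n$ more. Thus $\|g-p\|_1\le7/n$.

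Call the two increments at distance $s+\frac12$ the *cliffs*. Fix one side and let $H=\ln(g(m)/f(m\pm sG))$, which is at most $2\ln K$. Unimodality gives $f(m\pm sG)\le2/(sG)$, whereas $g(m\pm s)\ge1/(ns)$. So $g$ falls across the cliff by a factor of at least $G/(2n)\ge\sqrt G$. The size of the cliff is therefore at least

$$H^{1/c}-\big(H-\tfrac12\ln G\big)^{1/c}\ \ge\ \kappa(\ln K)^{1/c}.\tag{2}$$

Here $\kappa>0$ is the minimum of $x^{1/c}-(x-y)^{1/c}$ over $x\in[y,2]$, with $y=1/(8n+8)$.

*Step 3: Echoes.* To *snap* a level-$i$ increment is to move it to the first edge of its $i$-block. Consider the result of snapping all increments of $g$.

An edge of valuation $i$ receives only increments of level at most $i$, which come from distance less than $n2^{i+1}$. If its comb is not a singleton, this distance is less than $2nR^2\le s/2$, and the edge itself lies within distance $s$. For such a valuation $i$, the lower bound $g(k)\ge1/(n(1+|k-m|)^2)$ for $|k-m|\le s$ shows that all edges of valuation $i$ together receive at most

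$$2\big(\ln(2n(1+n2^{i+1})^2)\big)^{1/c}.$$

Copy each snapped increment to the other edges of its comb, and call the copies *echoes*. An edge of valuation $i$ has at most $R2^{-i/2}$ echoes. Summing over $i$, the total size of all echoes is at most $C_1R$, where $C_1$ depends only on $n$ and $c$. All echoes lie at distances in $[3s,4Rs]$, and $4Rs<sG$.

*Step 4: Absorbing the echoes.* Fix $R=\lfloor\kappa(\ln K)^{1/c}/C_1\rfloor$. Form $g'$ from the unsnapped $g$ by adding the echoes and subtracting from each cliff the total size of the echoes on its side. By (2), the cliffs remain non-negative.

The functions $g'$ and $g$ differ only where $s<|k-m|\le4Rs$. There, (2) gives $g\le g'\le\sqrt G\,g\le2/(s\sqrt G)$. Hence $\|g'-g\|_1\le16R/\sqrt G\le1/n$.

Now snap every increment of $g'$ except the echoes, obtaining $\hat g$. The cliffs land on singleton combs, so reducing them did not change the required echoes. On every other comb, at most one edge lies within distance $s$, and the remaining edges carry exactly its echoes. The increments of $\hat g$ are thus constant on combs, and Step 1 realizes them. Finally, Lemma 3 gives

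$$\|\hat g-p\|_1\le\frac8n+\frac2n\Big(1+\frac8n\Big)\le\frac{12}n\le\varepsilon.$$

The matching lower bound is Theorem 1. □

### B.3 Proof of Theorem 3

**Lemma 4.** *For a finite word $w$ over $\{0,\dots,A-1\}$ and an integer $B>A$, let $\theta(w)=\sum_jw_jB^{-j}$. For a word $\pi$ of length $t\le|w|$, let $q_\pi(\theta)=B^{2t+1}(\theta-\theta(\pi))^2$. As $B\to\infty$, $q_\pi(\theta(w))$ tends to $0$ if $\pi$ is a prefix of $w$, and to $\infty$ otherwise.*

*Proof.* The digits after position $t$ contribute at most $2AB^{-t-1}$. Distinct words of length $t$ have values at least $B^{-t}$ apart. □

*Part (a).* Let $n$ be the least power of two with $n\ge8/\varepsilon$. Put

$$L=2\log_2(4n),\qquad i_0=4L,\qquad M=5ni_0+1,\qquad I=\lceil\log_2K\rceil.$$

Levels below $i_0$ are *near*, and levels $i_0,\dots,I$ are *far*. Edges of level above $I$ lie outside $[K]$ and play no role. The *color* of edge $e$ is $e\bmod M$.

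*Step 1: A finite alphabet.* Write $p$ as a non-negative combination of indicators of intervals containing $m$. Suppose the two boundary edges of such an interval have distances $a_-$ and $a_+$, so that it contains $a_-+a_+$ classes. Replace its indicator by $\min\{1,(a_\pm/|k-m|)^n\}$, with the sign given by the side of $m$. By convexity, the mass added on each side is at most $\int_{a_\pm}^\infty(a_\pm/x)^n\,dx=a_\pm/(n-1)$.

The resulting $g$ is positive and unimodal, and $\|g-p\|_1\le2/n$. Moreover, $j^ng(m\pm j)$ is non-decreasing in $j\ge1$. An increment of level $i\ge1$ is therefore at most $n/(D(e)-\frac12)\le2^{1-i}$.

Round $\ln(g(m)/g(k))$ up to a multiple of $1/n$. This changes $g$ by at most $2/n$ in $\ell_1$. After rounding, let $V_{i,t}$ be the sum of the level-$i$ increments in block $(i,t)$.

For $i\ge1$, these increments are consecutive, and their sum was at most 2 before rounding. Hence $nV_{i,t}$ belongs to $\{0,\dots,2n+1\}$, an alphabet of size at most $4n$. For every $i$, we have $V_{i,t}=0$ unless $t=\lfloor m/2^i\rfloor+o$ for an *offset* $|o|\le2n$. There are at most $5n$ offsets.

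*Step 2: The features.* For each offset $o$ and residue $\lambda$ modulo $L$, form the word

$$w^{o,\lambda}=\big(nV_{i,\lfloor m/2^i\rfloor+o}\big)_{i\text{ far},\ i\equiv\lambda\ (\mathrm{mod}\ L)},$$

listed in increasing order of $i$. Its prefix ending at level $i$ has at most $i/L$ symbols. That prefix therefore has at most $(4n)^{i/L}=2^{i/2}$ possible values.

Let $w^*$ be the binary expansion of $m$ with $I+1$ digits, most significant first. For each of these words, use $\theta(w)$ and $\theta(w)^2$ as features.

*Step 3: The lookup tables.* A *type* for a far block $(i,t)$ is an offset $o$ together with a possible prefix $\pi$ of $w^{o,\,i\bmod L}$ ending at level $i$. For each far block, each of its types and each color, we reserve one edge of that color inside the block. No edge is reserved twice, and the assignment does not depend on $p$.

This can be done greedily in increasing order of $i$. Inside an $i$-block, the total demand on one color from levels $i_0,\dots,i$ is at most

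$$\sum_{j=i_0}^i2^{i-j}\cdot5n2^{j/2}\le\frac{18n}{(4n)^4}2^i\le\frac{2^i}{2M}\le\Big\lfloor\frac{2^i}M\Big\rfloor,$$

because $M\le7n^3\le2^i$. The block contains at least $\lfloor2^i/M\rfloor$ edges of each color.

Consider an edge $e$ reserved for $(i,t,o,\pi)$, and let $y$ be the last symbol of $\pi$. Let $\pi^*$ be the prefix of $w^*$ that expresses $\lfloor m/2^i\rfloor=t-o$. Set

$$\eta^{\rm far}_e=\phi^{-1}(y/n)-q_{\pi^*}(\theta(w^*))-q_\pi(\theta(w^{o,\,i\bmod L})).$$

If $y=0$, if $t-o$ is out of range, or if $e$ is unreserved, set $\eta^{\rm far}_e=-B$ instead. In all cases this is a fixed affine function of the features.

Let $B\to\infty$ and fix a color. By Lemma 4, a far block with $V_{i,t}>0$ has exactly one reserved edge of that color at which $\phi(\eta_e^{\rm far})\to V_{i,t}$. On all remaining edges of that color, the limit is zero. Only finitely many edges and words are relevant, so the convergence is uniform in $p$.

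*Step 4: The near increments.* Move each near increment to the first edge of its block. Let $N$ be the set of edges in $\{2,\dots,K\}$ that receive a positive amount. Since $|N|\le5ni_0<M$, some color $\gamma$ does not occur in $N$. Put

$$\eta_e=\eta_e^{\rm far}+\big((e\bmod M)-\gamma\big)^2\Big(Q(e)-T\prod_{e'\in N}(e-e')^2\Big).$$

Choose the polynomial $Q$, of degree less than $M$, so that $\phi(\eta_e)$ is the required near increment at every $e\in N$. Edges of color $\gamma$ keep their far values. As $T\to\infty$, all other increments tend to zero.

The added vector lies in the fixed span of $(e\bmod M)^je^k$ for $0\le j\le2$ and $0\le k<2M$. It therefore costs at most $6M$ features. The total width is at most $1+2(5nL+1)+6M=O(n\log n)$.

*Step 5: The error.* In the limit, we have realized the increments of $g$, each moved within its own block. By Lemma 3, the total error is at most $\frac4n+\frac2n(1+\frac2n)\le\frac7n$. Taking $B$ large, and then $T$ large for each $p$, gives TV error at most $8/n\le\varepsilon$.

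*Part (b).* Let $N=\lfloor1/(160\varepsilon)\rfloor\ge200$ and $w_j=4N-2j$ for $1\le j\le N$. For $\sigma\in\{0,1\}^N$, give classes $2j-1$ and $2j$ the probabilities $(w_j+\sigma_j)/Z$ and $(w_j-\sigma_j)/Z$, where $Z=2\sum_jw_j\le6N^2$. Give the other classes probability zero. These distributions are non-increasing, hence unimodal.

From a fit $\hat p$, decode $\hat\sigma_j=1$ exactly when

$$(w_j-\tfrac12)\hat p_{2j-1}-(w_j+\tfrac12)\hat p_{2j}>0.$$

At the true distribution, the left side equals $(2\sigma_j-1)w_j/Z$. Each wrong bit thus contributes at least $1/(8N^2)$ to the $\ell_1$ error. A fit with TV error at most $\varepsilon$ has at most $16\varepsilon N^2\le N/10$ wrong bits.

The decoding condition has the form $|r_{2j}|-|r_{2j-1}|>t_j$ for a fixed $t_j>0$. The pairs with $r_{2j}\le0$ form an initial segment, on which $\hat\sigma_j=0$. Allow the next bit to be arbitrary. For all later pairs, $r_{2j-1}>0$, and the condition becomes $\eta_{2j}>\phi^{-1}(t_j)$. This is an affine inequality in $h$.

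A system of $N$ affine inequalities in $\mathbb R^d$ has at most $\sum_{i\le d}\binom Ni$ truth patterns. Also, $\sum_{i\le N/10}\binom Ni\le2^{0.47N}$. If $d\le N/10$, there are therefore at most $2(N+1)2^{0.47N}$ decoded words. Each is within Hamming distance $N/10$ of at most $2^{0.47N}$ words $\sigma$. Hence $2^N\le2(N+1)2^{0.94N}$, which is false for $N\ge200$. □
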